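# Boosting Random Forests Can Multiply Their Variance; Sharp Subsample Thresholds for the $M$-Step Boosted Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

A boosted forest is built by fitting a random forest to the residuals of earlier forests, on the same data. Its existing distribution theory assumes that the randomness of one stage has no effect on the next. We remove this assumption and find the subsample sizes for which normal inference is guaranteed. Suppose there are $M$ boosting steps and each tree uses $k=n^\gamma$ of the $n$ datapoints. For a class of trees that includes greedy CART trees without honesty, the variance is at most $n^{o(1)}k^{M+1}/n$. When $\gamma<1/(2M+1)$, a nondegenerate prediction is asymptotically normal and half-sampling gives valid intervals. Both exponents are sharp for CART stumps in a linear model. There, each boosting step multiplies the variance by a factor of order $k$, and infinitesimal Jackknife intervals have coverage tending to zero. Above $\gamma=1/(2M+1)$ the limit can be chi-squared, and above $\gamma=1/(M+1)$ the prediction can stay random as $n\to\infty$. For one boosting step, instability above $k=\sqrt n$ also occurs for trees of nearly full depth.

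## 1 Introduction

Averaging over subsamples stabilises any learner. If a bounded tree is averaged over all subsamples of size $k$, the resulting forest has variance $O(k/n)$ however the tree chooses its splits. This underlies the central limit theorems of Mentch and Hooker (2016), Wager and Athey (2018) and Peng, Coleman and Mentch (2019), which allow $k$ to be almost as large as $n$.

The bias of a forest can be reduced by fitting another forest to its residuals [Breiman 2001]. Ghosal and Hooker (2018) call this the one-step boosted forest. They give a central limit theorem for $k=o(n)$ and an infinitesimal Jackknife variance estimate, and they extend both to more steps. Their analysis rests on an assumption, their Condition 1, that the first forest can be replaced by its expectation when residuals are formed. They leave its validity for trees open, and it is assumed again in Ghosal and Hooker (2021) and Ghosal, Zhou and Hooker (2022). The underlying question is whether a boosted forest keeps the stability and normality of a single forest.

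We show that it does so in general only for much smaller subsamples. A greedy tree on $k$ points can distinguish two competing splits whose strengths differ by $k^{-1/2}$. An error of size $u$ in the residuals can therefore change the proportions in which the next forest uses those splits by $\sqrt k\,u$. Every tree sees the same error, so averaging does not remove it. Starting from $\sqrt{k/n}$, the error after $M$ steps can be $\sqrt{k^{M+1}/n}$. We prove that this is the worst case and that it occurs.

| Range of $\gamma$, where $k=n^\gamma$ | For all regular trees (§3.1) | For CART stumps in a linear model |
|---|---|---|
| $0<\gamma<\frac1{2M+1}$ | Normal limit and valid intervals, if nondegenerate | Infinitesimal Jackknife too small by about $k^M$ |
| $\frac1{2M+1}<\gamma<\frac1{M+1}$ | Variance tends to zero | Limit can be chi-squared |
| $\frac1{M+1}<\gamma<\frac1M$ | No guarantee | Unscaled prediction has a random limit |

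We define the estimate in §2. In §3 we give a verifiable condition on the trees, the central limit theorem, a variance estimate and the matching negative results. In §4 we compare with earlier work and treat finite ensembles and out-of-bag residuals. Proofs are in the appendices.

## 2 Defining $M$-Step Boosted Forests

Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be i.i.d. with $X_i\in\mathbb R^d$. We assume
$$Y=Y^\circ+\epsilon,\qquad |Y^\circ|\le C\log n,\qquad \epsilon\sim N(0,1)\text{ independent of }(X,Y^\circ).$$
Thus the noise has a Gaussian component, whose standard deviation we take as the unit. The variable $Y^\circ$ contains the signal and any further bounded noise. We write $P$ for the law of $X$ and $\|\cdot\|_P$ for the $L^2(P)$ norm. The distribution may depend on $n$, the number of steps $M\ge1$ is fixed, and $2\le k\le n/4$.

Let $T(x;\mathbf x,\mathbf y)$ be the prediction at $x$ of a tree grown on $k$ covariates $\mathbf x$ and responses $\mathbf y$, averaged over its internal randomisation. It is symmetric in the datapoints. For a function $g$ and a set $I\subseteq[n]$ of size $k$, put
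$$h_g(x;Z_I)=T\big(x;X_I,Y_I-g(X_I)\big).$$
Write $\operatorname{avg}_I$ for the average over all such $I$. Starting from $\hat G_0=0$, define
$$\hat F^{(m)}(x)=\operatorname{avg}_I h_{\hat G_m}(x;Z_I),\qquad \hat G_{m+1}=\hat G_m+\hat F^{(m)},\qquad m=0,\dots,M.$$
The *$M$-step boosted forest* is $\hat F=\hat G_{M+1}$. Its population version $G=G_{M+1}$ is given by
$$G_0=0,\qquad G_{m+1}=G_m+\Phi(G_m),\qquad \Phi(g)(x)=\mathbb E\,h_g(x;Z_{[k]}).$$
In $\Phi(g)$ the expectation is always over fresh data, even when $g$ is random.

We write $W\prec r$, or $W=O_\prec(r)$, if for every $p\ge1$ and $\nu>0$ we have $\|W\|_p\le n^\nu r$ for all large $n$. Such bounds are uniform over test points and index sets.

## 3 Analysing $M$-Step Boosted Forests

**U-statistics.** For fixed $g$, the average $\operatorname{avg}_I h_g$ is a U-statistic. At $g=G_m$ its influence function is
$$\phi_m(x;z)=k\big\{\mathbb E\,h_{G_m}(x;z,Z_2,\dots,Z_k)-\Phi(G_m)(x)\big\}.$$
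For $m\ge1$ the actual stage $\hat F^{(m)}$ is not a U-statistic of order $k$. Its kernel depends on all the data, and does so discontinuously.

### 3.1 A Condition on the Trees

Define the oscillation
$$\operatorname{osc}_t(x;\mathbf x,\mathbf y)=\sup_{|\mathbf u|_\infty\le t}|T(x;\mathbf x,\mathbf y+\mathbf u)-T(x;\mathbf x,\mathbf y)|.$$

**Condition A.** We have $|T|\le1+|\mathbf y|_\infty$, and adding a constant to all responses adds that constant to $T$. Further, for some $\Gamma=\Gamma_n\ge k$ and $\boldsymbol\epsilon\sim N(0,I_k)$,
$$\mathbb E\operatorname{osc}_t(x;\mathbf x,\boldsymbol\mu+\boldsymbol\epsilon)\le\Gamma t\,(1+|\boldsymbol\mu|_\infty)\quad\text{for all }x,\mathbf x,\boldsymbol\mu\text{ and }t\ge1/n.$$
We call the trees *regular* if $\Gamma\prec k$.

This condition concerns a single tree and can be checked. By a CART tree we mean one that draws candidate features at each node, takes the allowed split that most reduces squared error, and predicts leaf means. The same responses choose the splits and the leaf values. The allowed splits, the stopping rule, and the choice among splits that divide the sample identically depend only on the covariates and the internal randomisation. A tree is *$\alpha$-balanced* if each child must receive at least a fraction $\alpha$ of its parent's points.

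**Proposition 1.**

(a) *For $\alpha\in(0,1/2]$ there is $c_\alpha>0$ such that $\alpha$-balanced CART trees of depth at most $c_\alpha\log k$ are regular, in any dimension $d\le n^C$.*

(b) *CART trees of any depth and balance are regular if independent $N(0,1/k)$ noise is added to the responses of each tree.*

(c) *For fixed $d$, unmodified CART trees of any depth and balance satisfy Condition A with $\Gamma\prec k^{2d+3}$.*

The noise in (b) is a vanishing amount of the output smearing of Breiman (2000).

### 3.2 Asymptotic Normality

The effect of one stage on the next is described by the linear operator
$$K_mu(x)=\mathbb E\Big[h_{G_m}(x;Z_{[k]})\sum_{i=1}^k u(X_i)\epsilon_i\Big].$$
Define centred influence functions by
$$\psi_0=0,\qquad \psi_{m+1}(\cdot\,;z)=(I-K_m)\psi_m(\cdot\,;z)+\phi_m(\cdot\,;z),\tag{3.1}$$
and let $s_n^2=\operatorname{var}\psi_{M+1}(x;Z)/n$. Dropping $K_m$ from (3.1) gives the variance used by Ghosal and Hooker (2018).

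**Theorem 1.** *Under Condition A, at every test point $x$,*
$$\hat F(x)=G(x)+\frac1n\sum_{i=1}^n\psi_{M+1}(x;Z_i)+R,\qquad \|R\|_2\prec\frac{\Gamma^Mk}{n},\qquad s_n^2\prec\frac{k^{M+1}}n.$$
*In particular, regular trees satisfy $\operatorname{var}\hat F(x)\prec k^{M+1}/n$. If, for some $c>0$,*
$$\Gamma^Mk/n\le n^{-c}\sqrt{\operatorname{var}\hat F(x)},\tag{3.2}$$
*then $\operatorname{var}\hat F(x)/s_n^2\to1$ and*
$$\frac{\hat F(x)-\mathbb E\hat F(x)}{s_n}\xrightarrow{\ d\ }N(0,1).$$

Call the prediction *nondegenerate* if $\operatorname{var}\hat F(x)\ge n^{-o(1)}k/n$. This plays the role of the lower bound on the Hájek projection that is usually assumed for single forests. For regular trees and nondegenerate predictions, (3.2) holds whenever
$$k\le n^\gamma\quad\text{for some }\gamma<\frac1{2M+1}.$$

### 3.3 Variance Estimation

Take $n$ even for simplicity. Split the data at random into halves $H_r,H_r^c$, independently for $r=1,\dots,D$. Rerun all stages on each half with the same $k$, and set
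$$\hat V(x)=\frac1{4D}\sum_{r=1}^D\big(\hat F^{H_r}(x)-\hat F^{H_r^c}(x)\big)^2.$$
Athey, Tibshirani and Wager (2019) use half-sampling for single forests. Here the residuals must be recomputed within each half.

**Theorem 2.** *Under Condition A and (3.2), if $D\to\infty$ then $\hat V(x)/\operatorname{var}\hat F(x)\to1$ in probability. Normal intervals based on $\hat V(x)$ therefore cover $\mathbb E\hat F(x)$ with asymptotically correct probability.*

Let $\hat V_{IJ}$ be the complete-forest version of the estimate of Ghosal and Hooker (2018):
$$\hat V_{IJ}(x)=\sum_{i=1}^n\Big(\sum_{m=0}^M\operatorname{cov}_*\big[\mathbb 1\{i\in I\},h_{\hat G_m}(x;Z_I)\big]\Big)^2,$$
where $\operatorname{cov}_*$ is taken over a uniform subsample $I$. The covariance matrix of the inclusion indicators has operator norm at most $k/n$, and all tree values are bounded by $C(1+\max_i|Y_i|)$. Hence we always have
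$$\hat V_{IJ}(x)\prec k/n.\tag{3.3}$$

### 3.4 Sharpness of the Thresholds

Consider the linear model
$$Y=\langle\beta,X\rangle+\epsilon,\qquad X\text{ uniform on }\{-1,1\}^d.\tag{3.4}$$
Use $\frac14$-balanced CART stumps with $q$ uniformly chosen candidate features, $2\le q\le d$, and break ties at random. These trees are regular by Proposition 1(a). Let $e_q$ be the expected maximum of $q$ independent standard normals, and put
$$\lambda_m=\Big(1-\frac1d\Big)^m,\quad \sigma_m^2=1+(d-2)\lambda_m^2,\quad \kappa_m=\frac{\lambda_me_q}{(d-1)\sigma_m},\quad \omega_i=\frac{\binom{d-i}{q-1}}{\binom dq}.$$

**Theorem 3.** *Fix $d$ and let $k=\lfloor n^\gamma\rfloor$. In (a) and (b), let $\beta=(1,\dots,1)$ and let $x\in\{-1,1\}^d$ have entries of both signs.*

(a) *If $0<\gamma<1/(M+1)$, then*
$$\sqrt{\frac n{k^{M+1}}}\,\big(\hat F(x)-G(x)\big)\xrightarrow{\ d\ }N\Big(0,\ \sigma_0^2\prod_{m=0}^M\kappa_m^2\sum_{j=1}^d(x_j-\bar x)^2\Big).$$

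(b) *If $1/(M+1)<\gamma<1/M$, then for a uniform random permutation $\pi$ of $[d]$,*
$$\hat F(x)\xrightarrow{\ d\ }\sum_{j=1}^d\big\{1-\lambda_M(1-\omega_{\pi(j)})\big\}x_j,$$
*and this limit is not constant.*

(c) *Let $d=q=3$, $\beta=(1,1,2^{-M})$ and $x=(1,1,-1)$. If $1/(2M+1)<\gamma<1/(M+1)$, then for some $c_M>0$,*
$$\frac n{k^{M+1}}\big(\hat F(x)-G(x)\big)\xrightarrow{\ d\ }c_M\chi_1^2 .$$

Part (a) attains the variance bound of Theorem 1. In (c) we have $k^{M+1}/n\gg\sqrt{k/n}$, so the prediction is nondegenerate. The exponent $1/(2M+1)$ therefore cannot be raised.

For example, take $Y=X_1+X_2+\epsilon$, $x=(1,-1)$ and one boosting step. For $\gamma<1/2$ the asymptotic variance is $k^2/(2\pi^2n)$. For $\gamma>1/2$ the prediction converges to a fair coin toss between $-1/2$ and $1/2$. The unboosted forest converges to the true value $0$ in both cases.

**Corollary 1.**

(i) *In Theorem 3(a), normal intervals based on $\hat V_{IJ}$ cover any deterministic sequence of targets with probability tending to zero.*

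(ii) *In Theorem 3(a) with $M=1$, let $\check F^{(1)}=\operatorname{avg}_Ih_{G_1}$. The ratio $(\hat F^{(1)}(x)-\check F^{(1)}(x))/\sqrt{\operatorname{var}\hat F^{(1)}(x)}$, which Condition 1 of Ghosal and Hooker (2018) assumes to vanish, converges to $N(0,1)$.*

(iii) *In Theorem 3(c), no estimate of the interquartile range of $\hat F(x)$ is ratio consistent along all the sequences of coefficients $\beta+b(1,-1,0)/\sqrt n$, $b\in\mathbb R$.*

### 3.5 Instability with Deep Trees

The effect persists when a tree has $k^{1-c}$ leaves, for any $c>0$.

**Theorem 4.** *In (3.4) let $\beta_j=d^{-1/2}$ for every $j$. Use CART trees of depth $L$, with all features as candidates and ties broken at random. Suppose that, for fixed $c,C>0$,*
$$1\le L\le(1-c)\log_2k,\qquad 3L\le d\le C\log n.$$
*If $M=1$ and $k=\lfloor n^\gamma\rfloor$ with $1/2<\gamma<1$, then for large $n$,*
$$\int\operatorname{var}\hat F^{(0)}(x)\,dP(x)\le n^{\gamma-1+o(1)},\qquad\int\operatorname{var}\hat F(x)\,dP(x)\ge\frac1{30d}.$$

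Thus one boosting step turns a polynomially small variance into one of order at least $1/\log n$, while (3.3) continues to hold.

## 4 Further Discussions

### 4.1 Comparison with Prior Results

The theorem of Ghosal and Hooker (2018) is conditional, and they caution that its assumption may fail for some trees. Corollary 1 shows that the omitted term can account for asymptotically all of the variance. Our main examples are binary versions of their simulation model, a linear signal with equal coefficients. Our results are asymptotic and do not conflict with the conservative intervals they observe at $n=500$.

Other central limit theorems for tree boosting avoid greedy splitting. Zhou and Hooker (2022) and Fang, Tan and Hooker (2025) assume that the tree structures are independent of the responses and eventually have a fixed distribution. Dombry and Duchamps (2026) track the dependence on earlier stages through a linearised equation, of which (3.1) is a discrete analogue. They use softmax splits and a vanishing learning rate, and their fluctuations have order $n^{-1/2}$.

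Several ideas in the proofs have earlier sources. Differentiating the mean of a discontinuous kernel is classical for U-statistics of fixed order with estimated parameters [Randles 1982]. Bühlmann and Yu (2002) showed that bagging smooths a hard decision at the scale of the sampling noise. The factor $\sqrt k$ above is the slope of this smoothed decision. Lemma 5 extends the double centering argument of Chen, Syrgkanis and Austern (2022) from single observations to overlapping subsamples. Corollary 1(iii) is a contiguity argument in the style of Leeb and Pötscher (2006).

### 4.2 Extensions: Finite Ensembles and Out-of-Bag Residuals

**Proposition 2.** *For the trees of Proposition 1, let $\tilde F$ use $B\ge n$ independently drawn subsamples per stage, with fresh internal randomisation for each tree. The stages may share their subsamples or use independent ones, and residuals may be inbag or out-of-bag. Then*
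$$\tilde F(x)-\hat F(x)\prec\Gamma^M(k/n+B^{-1/2}).$$

Theorems 1, 2 and 3(a) therefore apply to both variants of Ghosal and Hooker (2018) when $B\ge n^2$.

## 5 Conclusion

For regular trees, the $M$-step boosted forest is guaranteed to concentrate below $k=n^{1/(M+1)}$. A nondegenerate prediction is guaranteed to be asymptotically normal below $k=n^{1/(2M+1)}$. Neither exponent can be improved. For the one-step boosted forest the thresholds are $n^{1/2}$ and $n^{1/3}$.

These are worst-case thresholds. Our examples use competing splits of equal strength, and particular models may allow larger subsamples. The intervals are for the expected prediction, so bias needs separate control. For fully grown trees without added noise, Proposition 1(c) gives a smaller polynomial range, which we do not claim is sharp.

## A Verifying the Condition on the Trees

**Lemma 1.** *Let $C_1,\dots,C_N$ partition $\mathbb R^k$ up to a null set. Suppose $C_\tau+v_\tau\subseteq C_\tau$ and $|v_\tau|_2\le\rho$ for each $\tau$. For $\mathbf y=\boldsymbol\mu+\boldsymbol\epsilon$,*
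$$\mathbb P\Big(\mathbf y\notin\bigcup_\tau(C_\tau+v_\tau)\Big)\le\rho\,(1+\sqrt{2\log N}).$$

*Proof.* We may assume $\rho\le1$. A Gaussian shift gives
$$\mathbb P(\mathbf y\in C_\tau+v_\tau)=\mathbb E\big[\mathbb 1\{\mathbf y\in C_\tau\}e^{-\langle v_\tau,\boldsymbol\epsilon\rangle-|v_\tau|_2^2/2}\big].$$
Use $e^{-z}\ge1-z$ and sum over $\tau$. The required probability is at most $\mathbb E\max_\tau\langle v_\tau,\boldsymbol\epsilon\rangle+\rho^2/2\le\rho\sqrt{2\log N}+\rho$. ∎

*Proof of Proposition 1.* Boundedness and shift equivariance are immediate. For (a) and (c), fix the covariates and the internal randomisation. Let $E_t$ be the event that some perturbation with $|\mathbf u|_\infty\le t$ changes the partition. Then $\operatorname{osc}_t\le t+2|\mathbf y|_\infty\mathbb 1_{E_t}$. Truncating $|\boldsymbol\epsilon|_\infty$ at $\log n$ shows that a bound $\mathbb P(E_t)\le\Gamma't$ gives Condition A with $\Gamma\prec k+\Gamma'$.

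Consider a node with $m$ points and a child $S$ with $pm$ points. Let $a_S$ equal $\sqrt{(1-p)/(pm)}$ on $S$, equal $-\sqrt{p/((1-p)m)}$ on the other child, and vanish elsewhere. This is a unit vector whose entries sum to zero. The reduction in squared error is $\langle a_S,\mathbf y\rangle^2$. So CART maximises the *score* $\langle a_S,\mathbf y\rangle$, with $S$ ranging over both children of all allowed splits.

(a) Let $S,S'$ be competitors at a node, and let $D=|S\triangle S'|$. The nonzero entries of their vectors have absolute values between $\sqrt{\alpha/m}$ and $1/\sqrt{\alpha m}$. They have opposite signs on $S\triangle S'$. Elsewhere they differ by at most $\alpha^{-3/2}|p-p'|/\sqrt m$, and $|p-p'|\le D/m$. Therefore
$$|a_S-a_{S'}|_1\le\frac{3\alpha^{-3/2}D}{\sqrt m},\qquad\langle a_S-a_{S'},a_S\rangle=\frac{|a_S-a_{S'}|_2^2}2\ge\frac{2\alpha D}m.$$
Put $w_S=\frac32\alpha^{-5/2}\sqrt m\,a_S$ and $b=1+2\alpha^{-3}$. Then
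$$\langle a_S-a_{S'},w_S\rangle\ge|a_S-a_{S'}|_1,\qquad|w_S|_\infty\le b-1.$$

Let $L$ be the depth bound. Let $\tau$ list the winning sets $S$ at all internal nodes, and let $C_\tau$ be the set of responses for which they all win strictly. There are at most $(2dk)^{2^L}$ lists. Set
$$v_\tau=\sum_{S\in\tau}b^{L-1-\ell(S)}w_S,$$
where $\ell(S)\in\{0,\dots,L-1\}$ is the depth of the node being split. Then $|v_\tau|_\infty\le b^L$.

Fix a node at depth $\ell$. The terms of $v_\tau$ from its ancestors and from disjoint nodes are orthogonal to $a_S-a_{S'}$. The terms from its descendants have a sum with sup norm at most $b^{L-1-\ell}-1$. Hence $\langle a_S-a_{S'},v_\tau\rangle\ge|a_S-a_{S'}|_1$. It follows that
$$C_\tau+tv_\tau+[-t,t]^k\subseteq C_\tau.$$
Lemma 1 gives $\mathbb P(E_t)\le Ct\sqrt k\,(\sqrt2\,b)^L\sqrt{\log n}$. Take $c_\alpha=1/\log(2b^2)$.

(b) Here $T(\mathbf y)=\mathbb ET_0(\mathbf y+k^{-1/2}\boldsymbol\xi)$, with $\boldsymbol\xi$ standard normal and $|T_0(\mathbf y)|\le|\mathbf y|_\infty$. Its derivative in direction $\mathbf u$ is $\sqrt k\,\mathbb E[T_0\langle\mathbf u,\boldsymbol\xi\rangle]$. This is at most $k|\mathbf u|_\infty(1+|\mathbf y|_\infty)$ in absolute value, which proves the claim for $t\le1$. For $t>1$ use the bound on $|T|$.

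(c) Boxes cut out at most $k^{2d}$ nonempty subsets of the sample. Each has at most $(2dk)^2$ pairs of distinct split vectors $a,a'$. The event $E_t$ requires $|\langle a-a',\mathbf y\rangle|\le t|a-a'|_1$ for some such pair, and each of these events has probability at most $t\sqrt k$. ∎

## B Proofs

An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. If $W\prec r$, then $|W|\le n^\nu r$ off a negligible event for every $\nu>0$. The relation $\prec$ is preserved by products, averages and maxima of polynomially many variables. All forests are uniformly bounded by $C\Lambda$, where $\Lambda=1+\max_i|Y_i|\prec1$, and $\|G_m\|_\infty\prec1$. We can therefore discard negligible events in the moment calculations below.

### B.1 U-statistics and Smoothing by the Noise

We use Rosenthal's inequality in the following form. The mean of $N$ independent copies of a centred variable $W$ has $L^p$ norm at most $C_p(N^{-1/2}\|W\|_2+N^{1/p-1}\|W\|_p)$ for $p\ge2$.

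**Lemma 2.** *Let $U$ be the U-statistic of a symmetric kernel $h\prec1$ of order $k$, and let $\phi(z)=k\{\mathbb Eh(z,Z_2,\dots,Z_k)-\mathbb Eh\}$. Then $\operatorname{var}\phi\le k\operatorname{var}h$, $\operatorname{var}U\le(k/n)\operatorname{var}h$, and*
$$U-\mathbb Eh\prec\sqrt{\frac kn}\operatorname{sd}(h)+\frac kn,\qquad U-\mathbb Eh-\frac1n\sum_{i=1}^n\phi(Z_i)\prec\frac kn.$$

*Proof.* Let $S_N$ denote the last remainder, computed from $N$ points. Passing from $h$ to its U-statistic multiplies the variance of the order-$r$ Hoeffding component by $\binom kr/\binom Nr\le(k/N)^r$ [Hoeffding 1948]. This gives both variance bounds, and also $\|S_N\|_2\le(k/N)\operatorname{sd}(h)$.

The statistic $U$ is an average, over permutations, of means of $\lfloor n/k\rfloor$ independent copies of $h$. Rosenthal's inequality with $p$ arbitrarily large gives the first moment bound. The same inequality gives $S_k\prec1$.

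Likewise $S_{QN}$ is an average of means of $Q$ independent copies of $S_N$. So $z_j=Q^j\|S_{kQ^j}\|_p$ satisfies
$$z_{j+1}\le C_p\big(\sqrt Q\operatorname{sd}(h)+Q^{1/p}z_j\big).$$
Fix an integer $Q\ge\max(2,C_p^p)$. Then $z_j\le C_p'Q^{2j/p}(\operatorname{sd}(h)+\|S_k\|_p)$. By Jensen's inequality $\|S_N\|_p$ is nonincreasing in $N$. Choose $j$ with $kQ^j\le n<kQ^{j+1}$, and take $p$ arbitrarily large. ∎

**Lemma 3.** *Let $H$ be a function of $k$ datapoints with $|H|\le b+\max_i|y_i|$. For bounded $u$, let $H_u$ be its value when each $Y_i$ is replaced by $Y_i-u(X_i)$. Put $S=\sum_{i\le k}u(X_i)\epsilon_i$, $v=k\|u\|_P^2$ and $b'=b+\|u\|_\infty+\log n$. Then*
$$|\mathbb E[HS]|\le C(b+\log n)\sqrt v,\qquad|\mathbb EH_u-\mathbb EH+\mathbb E[HS]|\le Cb'\min(v,\sqrt v).$$

*Proof.* Condition on all $(X_i,Y_i^\circ)$. Then $S\sim N(0,V)$ with $V=\sum_iu(X_i)^2$, and the first bound follows from Cauchy–Schwarz. The likelihood ratio of the shifted responses is $e^{-S-V/2}$, and
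$$\mathbb E(e^{-S-V/2}-1+S)^2=e^V-1-V\le V^2\qquad(V\le1).$$
So the conditional remainder is at most $Cb'V$ when $V\le1$. When $V>1$, bounding its three terms separately gives $Cb'\sqrt V$. Finally, $\min(V,\sqrt V)$ is concave and $\mathbb EV=v$. ∎

In particular $\sup_x|K_mu(x)|\prec\sqrt k\|u\|_P$. Put $\bar\psi_m=n^{-1}\sum_i\psi_m(\cdot\,;Z_i)$. Induction in (3.1), followed by Rosenthal's inequality, gives
$$\|\psi_m(x;Z)\|_2\prec k^{m/2},\qquad\psi_m(x;Z)\prec k^{(m+1)/2},\qquad\bar\psi_m(x)\prec\sqrt{k^m/n}.\tag{B.1}$$

### B.2 Leaving Out a Subsample

Set $\delta_m=\Gamma^{m-1}k/n$. If $\delta_{M+1}>1$, the remainder bound of Theorem 1 follows from (B.1) and boundedness. So assume $\delta_{M+1}\le1$, which implies $k^2\le n$.

Let $\hat G_m^{-J}$ be obtained by rerunning all stages without the datapoints in $J$. A *site* is a deterministic point or one of $X_1,\dots,X_n$.

**Lemma 4.** *For $1\le m\le M$ and every site $x$, the following hold.*

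(a) *For each fixed $C$ and all $|J|\le Ck$, we have $\hat G_m(x)-\hat G_m^{-J}(x)\prec\delta_m$.*

(b) *If $\delta_m\le t\le1$ and a random radius satisfies $\rho\prec t$, then*
$$\operatorname{avg}_I\operatorname{osc}_\rho\big(x;X_I,Y_I-\hat G_m(X_I)\big)\prec\Gamma t.$$

*Proof.* First take $m=1$ and deterministic $x$. By Lemma 2, the difference in (a) is
$$\frac1n\sum_{i\in J}\phi_0(x;Z_i)-\frac{|J|}{n(n-|J|)}\sum_{i\notin J}\phi_0(x;Z_i)+O_\prec(k/n).$$
This is $O_\prec(k/n)$ by Rosenthal's inequality. If $x=X_i$, remove the subsamples containing $i$ at a cost of $O(\Lambda k/n)$ and then condition on $X_i$.

We next show that (a) implies (b) at the same $m$. Expand the $p$th power of the average using independent uniform subsets $I_1,\dots,I_p$. Call $I_j$ *clean* if it avoids all earlier subsets and the index of the site, if the site has one. Given the earlier subsets, it fails to be clean with probability at most $pk^2/n$.

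Fix the subsets. Let $J$ be their union together with the index of the site. By (a), off a negligible event each factor is at most $n^\nu$ and also at most
$$2\operatorname{osc}_{n^\nu t}\big(x;X_{I_j},Y_{I_j}-\hat G_m^{-J}(X_{I_j})\big).$$
Given the site and the data outside $J$, these bounds are independent for the clean subsets, and Condition A applies to each. Use the bound $n^\nu$ for the other subsets. Averaging over the subsets, the $p$th moment is at most $n^{Cp\nu}(\Gamma t+pk^2/n)^p$. Since $k^2/n\le\Gamma t$, this proves (b).

Finally we prove (a) at $m+1$. Discarding the subsets that meet $J$ changes an average by $O(\Lambda k^2/n)$. Replacing $\hat G_m$ by $\hat G_m^{-J}$ moves every residual by at most $\max_i|\hat G_m(X_i)-\hat G_m^{-J}(X_i)|\prec\delta_m$. By (b), the total change is $O_\prec(\delta_m+k^2/n+\Gamma\delta_m)=O_\prec(\delta_{m+1})$. ∎

**Lemma 5.** *Let $1\le m\le M$ and suppose $\mathbb E\|\hat G_m-G_m\|_P^2\prec k^m/n+\delta_m^2$. Then for deterministic $x$,*
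$$W_m(x):=\hat F^{(m)}(x)-\Phi(\hat G_m)(x)-\frac1n\sum_{i=1}^n\phi_m(x;Z_i)$$
*satisfies $\|W_m(x)\|_2\prec\delta_{m+1}$.*

*Proof.* Suppress $x$ and write $\hat G=\hat G_m$. Put $r=\delta_{m+1}$, so that $r\ge k^2/n$. Define
$$w_I(g)=h_g(Z_I)-\Phi(g)-\frac1k\sum_{i\in I}\phi_m(Z_i).$$
Then $W_m=\operatorname{avg}_Iw_I(\hat G)$. For fixed $g$ the variable $w_I(g)$ is centred, and it is $O_\prec(1)$ for all the functions used below.

Fix a pair $I,J$. Let $g=\hat G^{-(I\cup J)}$ and $t=n^\nu\delta_m$, and put
$$O_I=\operatorname{osc}_t\big(x;X_I,Y_I-g(X_I)\big)+\sqrt k\,t.$$
Define $O_J$ in the same way. Lemma 4(a) also holds in $\|\cdot\|_P$, by integrating over the test point. So Lemmas 3 and 4 show that, off a negligible event, both $w_I(\hat G)$ and $w_I(\hat G^{-I})$ are within $O_I$ of $w_I(g)$. The same holds for $J$.

Given the data outside $I\cup J$, the variables $O_I$ and $O_J$ are independent when $I\cap J=\emptyset$. Condition A therefore gives, up to factors $n^{C\nu}$,
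$$\mathbb EO_I\le r,\qquad\mathbb E[O_IO_J]\le\begin{cases}r^2,&I\cap J=\emptyset,\\ r,&\text{otherwise.}\end{cases}\tag{B.2}$$
At most a fraction $k^2/n\le r$ of the pairs intersect. Expanding the square gives
$$\big\|\operatorname{avg}_I\{w_I(\hat G)-w_I(\hat G^{-I})\}\big\|_2\prec r.$$
It remains to bound the average over pairs of $A_{IJ}=\mathbb E[w_I(\hat G^{-I})w_J(\hat G^{-J})]$.

*Disjoint pairs.* The variable $w_I(g)$ does not involve $Z_J$. Both $w_J(\hat G^{-J})$ and $w_J(g)$ are centred given the data outside $J$. The same is true with $I$ and $J$ exchanged, so
$$A_{IJ}=\mathbb E\big[\{w_I(\hat G^{-I})-w_I(g)\}\{w_J(\hat G^{-J})-w_J(g)\}\big]\prec r^2$$
by (B.2).

*Pairs sharing at least two points.* Their fraction is at most $(k^2/n)^2\le r^2$, and $A_{IJ}\prec1$.

*Pairs sharing exactly one point $i$.* By (B.2), replacing both functions by $g$ changes $A_{IJ}$ by $O_\prec(r)$. Put $T_g(z)=\mathbb Eh_g(z,Z_2,\dots,Z_k)$. Conditioning on $g$ and $Z_i$ gives
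$$\mathbb E[w_I(g)w_J(g)]=\mathbb E\operatorname{var}\big(T_g(Z_i)-T_{G_m}(Z_i)\mid g\big).$$
Let $c=g(X_i)-G_m(X_i)$. Shift equivariance gives $h_g=h_{g-c}-c$, and $g-c$ agrees with $G_m$ at $X_i$. Apply Lemma 3 to the other $k-1$ points. Off a negligible event,
$$|T_g(Z_i)-T_{G_m}(Z_i)|\le n^\nu\sqrt k\,\big(|c|+\|g-G_m\|_P\big).$$
Since $X_i$ is independent of $g$, we have $\mathbb Ec^2=\mathbb E\|g-G_m\|_P^2\prec k^m/n+\delta_m^2$. Thus $A_{IJ}\prec r+k^{m+1}/n+k\delta_m^2\le3r$. These pairs form a fraction at most $r$, which completes the proof. ∎

### B.3 Asymptotic Normality and Variance Estimation

*Proof of Theorem 1.* Let $R_m=\hat G_m-G_m-\bar\psi_m$. We show by induction that $\sup_x\|R_m(x)\|_2\prec\delta_m$. Lemma 2 gives the case $m=1$.

Assume the claim at $m$ and put $u=\hat G_m-G_m=\bar\psi_m+R_m$. By (B.1), the hypothesis of Lemma 5 holds. The definitions give
$$R_{m+1}=(I-K_m)R_m+\big\{\Phi(G_m+u)-\Phi(G_m)+K_mu\big\}+W_m.$$
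The first term has $L^2$ norm $O_\prec(\sqrt k\,\delta_m)$. For $a,b\ge0$ we have $\min\{(a+b)^2,a+b\}\le4a^2+2b$. So, off a negligible event, Lemma 3 bounds the second term by
$$n^\nu\big(k\|\bar\psi_m\|_P^2+\sqrt k\|R_m\|_P\big).$$
Its $L^2$ norm is therefore $O_\prec(k^{m+1}/n+\sqrt k\,\delta_m)$. Together with Lemma 5, all three terms have $L^2$ norm $O_\prec(\delta_{m+1})$. This proves the expansion, and (B.1) bounds $s_n^2$.

For regular trees the variance bound follows when $k^{M+1}\le n$. Otherwise it follows from $\hat F(x)\prec1$.

Under (3.2), $\|R\|_2=o(s_n)$ and $s_n^2/\operatorname{var}\hat F(x)\to1$. By (B.1) we also have $\psi_{M+1}(x;Z)/(ns_n)\prec n^{-c}$. Lyapunov's condition therefore holds for a sufficiently high moment. ∎

*Proof of Theorem 2.* Write $\psi_i=\psi_{M+1}(x;Z_i)$. Halving the sample with $k$ unchanged leaves $G$ and $\psi_{M+1}$ unchanged. Theorem 1 then gives
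$$\tfrac12\big(\hat F^{H_r}(x)-\hat F^{H_r^c}(x)\big)=A_r+o_{L^2}(s_n),\qquad A_r=\frac1n\Big(\sum_{i\in H_r}\psi_i-\sum_{i\notin H_r}\psi_i\Big).$$
The variables $A_r^2/s_n^2$ have mean one and converge in law to $\chi_1^2$, so they are uniformly integrable. Given the data they are i.i.d., with mean
$$\frac{\sum_i\big(\psi_i-\bar\psi_{M+1}(x)\big)^2}{n(n-1)s_n^2}.$$
Lyapunov's condition implies that this mean tends to one in probability. Truncation and the conditional Chebyshev inequality give $D^{-1}\sum_rA_r^2/s_n^2\to1$ in probability. The remainders contribute $o_p(1)$ by Cauchy–Schwarz. ∎

*Proof of Proposition 2.* Put $t_m=\Gamma^{m-1}(k/n+B^{-1/2})$. We may assume $t_{M+1}\le1$. Suppose the residuals of the two versions differ by $O_\prec(t_m)$ before stage $m$. At $m=0$ they are equal.

At any site, averaging out the fresh internal randomisation costs $O_\prec(B^{-1/2})$. Off a negligible event, replacing the residuals by those of $\hat G_m$ changes each tree by at most its oscillation at radius $n^\nu t_m$. These oscillations, and the new tree values, depend only on the data and the tree's own subsample. Their averages over the $B$ subsamples are thus within $O_\prec(B^{-1/2})$ of their complete averages. Using an out-of-bag average costs a further $O_\prec(k/n+B^{-1/2})$.

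By Lemma 4(b), the fitted values and the next residuals differ by $O_\prec(t_{m+1})$. The claim follows by induction. ∎

### B.4 Limit Laws for Stumps

On $\{-1,1\}^d$ a stump is an affine function. For responses $\langle\theta,X_i\rangle+\epsilon_i$, write the stump averaged over its randomisation as $H_0(\theta)+\langle H(\theta),x\rangle$. Let $U_0,U$ be the U-statistics of these coefficients, and let $\Psi_0,\Psi$ be their means. By shift equivariance,
$$\theta_0=\beta,\qquad\theta_{m+1}=\theta_m-U(\theta_m),\qquad\hat F(x)=U_0(\theta_M)+\langle\beta-\theta_{M+1},x\rangle.\tag{B.3}$$
Using $\Psi_0,\Psi$ instead gives deterministic vectors $\bar\theta_m$ and the value $G(x)$. Put $u_m=\theta_m-\bar\theta_m$ and $a_m=\sqrt{k^m/n}$. We need four facts.

**(F1) Split scores.** Define
$$V_{ij}=X_{ij}\Big(\sum_{l\ne j}\theta_lX_{il}+\epsilon_i\Big),\qquad\eta=\frac1{\sqrt k}\sum_{i\le k}V_i,\qquad\xi=\frac1{\sqrt k}\sum_{i\le k}X_i\epsilon_i.$$
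Off a negligible event, all $d$ splits are allowed. Expanding the two leaf means shows that the split on $j$ has slope $\hat\beta_j=\theta_j+k^{-1/2}\eta_j+O(k^{-1})$ and intercept $O(k^{-1/2})$, in every $L^p$. For $\theta_j$ positive and bounded away from $0$ and $\infty$, its score is
$$\sqrt k\,|\hat\beta_j|\,(1-\bar X_j^2)^{1/2}=\sqrt k\,\theta_j+\eta_j+o_p(1),$$
where $\bar X_j$ is the subsample mean of feature $j$. When $\theta$ converges, $(\eta,\xi)$ converges with all moments to a Gaussian pair. In this limit $\xi\sim N(0,I)$, the difference $\eta-\xi$ is independent of $\xi$, and
$$\operatorname{var}\eta_j=1+|\theta|^2-\theta_j^2,\qquad\operatorname{cov}(\eta_j,\eta_l)=\theta_j\theta_l\quad(j\ne l).$$

**(F2) Uniform sampling error.** For any fixed linear combination of the coefficients and any deterministic bounded box $\Theta$,
$$\sup_{\theta\in\Theta}|U(\theta)-\Psi(\theta)|\prec\sqrt{k/n}\,\sup_{\theta\in\Theta}\operatorname{sd}(H(\theta))+k/n.$$
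On a grid of mesh $1/n$ this is Lemma 2. Between grid points, the kernel changes by at most a finite sum of oscillations at radius $d/n$. Their first and second moments are $O_\prec(k/n)$ by regularity. By Lemma 2, so are their U-statistics.

**(F3) Dependence on $\theta$.** Put $S=\sqrt k\langle u,\xi\rangle$ and $v=\sum_{i\le k}\langle u,X_i\rangle^2$. Then $\Psi(\theta+u)=\mathbb E[H(\theta)e^{S-v/2}]$, and similarly for $\Psi_0$. For $\sqrt k|u|\le1$,
$$e^{S-v/2}=1+S+\tfrac12(S^2-v)+O_{L^2}(k^{3/2}|u|^3).$$

**(F4) The first stage.** Suppose a kernel equals $w(\eta)+o_{L^2}(1)$ at $\theta=\beta$, where $w$ is bounded and almost everywhere continuous. Then its centred U-statistic is
$$\frac{\sqrt k}n\,A\sum_{i=1}^nV_i+o_p(a_1),\qquad A=\nabla_z\mathbb Ew(z+\eta)\big|_{z=0},$$
with $A$ computed under the Gaussian limit. For smooth compactly supported $w$, Taylor's formula gives $\phi(Z_1)=\sqrt kAV_1+o_{L^2}(\sqrt k)$, and Lemma 2 applies. For general $w$, approximate in $L^2$ of the nonsingular Gaussian limit. The matrix $A$ is continuous in that norm, and the bound $\operatorname{sd}(U)\le a_1\operatorname{sd}(h)$ controls the approximation error.

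*Proof of Theorem 3(a).* By symmetry, each $\bar\theta_m$ has equal entries. Let $\omega(z)$ have $j$th entry $\omega_i$ when $z_j$ is the $i$th largest coordinate of $z$. This is the probability that $j$ is the best of $q$ random candidates. By (F1) and induction,
$$\bar\theta_m\to\lambda_m\mathbf 1,\qquad H(\bar\theta_m)=\lambda_m\omega(\eta)+o_{L^2}(1),\qquad H_0(\bar\theta_m)=o_{L^2}(1).$$
The limit of $\eta$ has the law of $\sigma_mg+\lambda_mg_0\mathbf 1$, with $(g_0,g)$ standard normal. Put $Q=I-\mathbf 1\mathbf 1^\top/d$. The matrix $\mathbb E[\omega(g)g^\top]$ is permutation invariant, has zero column sums and has trace $e_q$. It therefore equals $e_qQ/(d-1)$. Differentiating the Gaussian density gives
$$\mathbb E[H(\bar\theta_m)\xi^\top]\to\lambda_m\nabla_z\mathbb E\,\omega(z+\sigma_mg)\big|_{z=0}=\kappa_mQ.$$

By (F4), $u_1/a_1\xrightarrow{d}-\sigma_0\kappa_0Qg$. Suppose $m\ge1$, $u_m=O_p(a_m)$ and $a_{m+1}\to0$. Then (F2) and (F3) give
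$$u_{m+1}=u_m-\sqrt k\,\mathbb E[H(\bar\theta_m)\xi^\top]u_m+O_p(a_{m+1}^2+n^\nu a_1)=-\sqrt k\,\kappa_mQu_m+o_p(a_{m+1}).\tag{B.4}$$
The same calculation shows that the intercept in (B.3) fluctuates by $o_p(a_{M+1})$, because $\mathbb E[H_0\xi]\to0$. Iterating (B.4) proves (a). ∎

*Proof of Theorem 3(b).* Since $\gamma<1/M$, (F4) and (B.4) still show that $u_M/a_M$ converges in law to a nonzero multiple of $Qg$. So $\theta_M\to\lambda_M\mathbf 1$ in probability, and the ranking of its entries is asymptotically uniform.

Now $\sqrt k\,a_M\to\infty$, so $\sqrt k\min_{j\ne l}|\theta_{M,j}-\theta_{M,l}|\to\infty$ in probability. Along any deterministic sequence $\theta$ with these properties, (F1) gives $\Psi(\theta)-\lambda_M\omega(\theta)\to0$ and $\Psi_0(\theta)\to0$. By (F2),
$$U(\theta_M)=\lambda_M\omega(\theta_M)+o_p(1),\qquad U_0(\theta_M)=o_p(1).$$
Substitute these into (B.3). The limit is not constant because $\omega_1>0=\omega_d$ and $x$ has entries of both signs. ∎

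*Proof of Theorem 3(c).* For $u\in\mathbb R^3$, write $u^-=(u_1-u_2)/2$ and $u^+=((u_1+u_2)/2,\,u_3)$. These are its odd and even parts under exchange of features 1 and 2. By symmetry, $\bar\theta_m=(\ell_m,\ell_m,b_m)$.

We first show that $\sqrt k(\ell_m-2^{-m})$ converges and $\sqrt k(b_m-2^{-M})\to0$ for $m\le M$. Suppose this holds at some $m<M$. For $|\theta-\bar\theta_m|_\infty\le k^{-1/2}$, feature 3 is chosen only on a negligible event. Off that event $H^+=(\hat\beta_j/2,0)$, where $j\in\{1,2\}$ is the chosen feature. Thus $\operatorname{sd}(H^+)=O(k^{-1/2})$, and by (F1),
$$\ell_{m+1}=\tfrac12\ell_m-\tfrac12k^{-1/2}\{\mathbb E\max(\eta_1,\eta_2)+o(1)\}.$$
This proves the claim at $m+1$.

For $m<M$ the odd part is $H^-(\bar\theta_m)=2^{-m-1}\operatorname{sign}(\eta_1-\eta_2)+o_{L^2}(1)$. Its limiting covariance with $\xi_1-\xi_2$ is positive. For the even part, apply (F3) to $H^+-\Psi^+$, whose norm is $O(k^{-1/2})$. The linear term in $u^-$ vanishes by symmetry. With (F2) and $k\le\sqrt n$, this gives
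$$|u_{m+1}^+|\le C|u_m^+|+C\sqrt k\,|u_m|^2+O_p(n^{\nu-1/2}).$$
Treat the odd part as in (F4) and (B.4). Induction gives $u_m=O_p(a_m)$ for $1\le m\le M$ and, for some $c\ne0$,
$$\frac{u_M^-}{a_M}=\frac c{\sqrt n}\sum_{i=1}^n(X_{i1}-X_{i2})(2^{-M}X_{i3}+\epsilon_i)+o_p(1),\tag{B.5}$$
$$u_M^+=O_p\big(n^{\nu-1/2}+k^{M-1/2}/n\big)=o_p\big(k^{M+1/2}/n\big).\tag{B.6}$$
The last step uses $\gamma>1/(2M+1)$.

At stage $M$ all three features compete. Let $z=\lim\sqrt k(b_M-\ell_M)$. The stump's prediction $h$ at $x=(1,1,-1)$ is invariant under the exchange. At $\bar\theta_M$ it satisfies
$$h=2^{-M}\big(1-2\cdot\mathbb 1\{\eta_3+z>\max(\eta_1,\eta_2)\}\big)+o_{L^2}(1).$$
Apply (F2) and (F3) to $h$. The sampling error is $O_p(n^\nu\sqrt{k/n})=o_p(k^{M+1}/n)$. The linear term and $\langle u_M,x\rangle$ involve only $u_M^+$, so they are $o_p(k^{M+1}/n)$ by (B.6). The cubic term has the same smaller order because $a_{M+1}\to0$. What remains is
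$$\hat F(x)-G(x)=-2^{-M}p''(0)\,k(u_M^-)^2+o_p(k^{M+1}/n),\tag{B.7}$$
where $p(s)=\mathbb P\big(\eta_3+z>\max(\eta_1+s,\eta_2-s)\big)$ under the Gaussian limit.

In that limit $N=(\eta_1-\eta_2)/2$ is independent of $\eta_3-(\eta_1+\eta_2)/2$. Hence $p(s)=\mathbb Ef(|s+N|)$ for a strictly decreasing function $f$, and
$$p''(0)=\frac{\operatorname{cov}\big(f(|N|),N^2\big)}{(\operatorname{var}N)^2}<0.$$
Now (B.5) and (B.7) give (c). ∎

*Proof of Corollary 1.* (i) By (3.3), the interval has length $o_p(a_{M+1})$. At scale $a_{M+1}$ its centre has a continuous limit law.

(ii) Theorem 3(a) implies that $\operatorname{sd}\hat F(x)$ is at least a constant times $k/\sqrt n$. So (3.2) holds and Theorem 1 applies. The U-statistics $\hat F^{(0)}$ and $\check F^{(1)}$ have variances $O_\prec(k/n)=o(s_n^2)$, and their means sum to $G$. Hence the numerator is $\hat F(x)-G(x)+o_{L^2}(s_n)$ and the denominator is $(1+o(1))s_n$.

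(iii) The log likelihood ratio of the perturbed model is
$$bn^{-1/2}\sum_i(X_{i1}-X_{i2})\epsilon_i-b^2+o_p(1).$$
It is asymptotically jointly normal with (B.5), with covariance $2cb$. So the models are contiguous. By Le Cam's third lemma, the limit in Theorem 3(c) becomes $c_M(N(0,1)+c'b)^2$ with $c'\ne0$. For large $b$ its interquartile range differs from that at $b=0$. An estimate that is ratio consistent at $b=0$, once divided by $k^{M+1}/n$, has the same constant limit for every $b$ by contiguity. ∎

### B.5 Deep Trees

*Proof of Theorem 4.* The bound for $\hat F^{(0)}$ follows from Lemma 2. Write $b=d^{-1/2}$ and $f=b\sum_jx_j$, and let $\langle\cdot,\cdot\rangle_P$ be the inner product of $L^2(P)$.

There are only $3^d\le n^{C'}$ subcubes. By Bernstein's inequality, every subcube with $\ell\le L$ fixed coordinates contains $2^{-\ell}k(1+O_\prec(k^{-c/2}))$ points of a given subsample. Its mean response is within $O_\prec(k^{-c/2})$ of the population value. So, off a negligible event, a first-stage tree reaches depth $L$ everywhere and equals $\Pi f+O_\prec(k^{-c/2})$. Here $\Pi$ is the $L^2(P)$ projection onto its leaves.

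Let $\pi_j$ be the $P$-measure of the points whose path uses feature $j$. We have $\Pi f=b\sum_Ax_{j(A)}\mathbb 1_A$, summed over internal nodes $A$ with split features $j(A)$. The terms are orthogonal, and therefore
$$\langle\Pi f,x_j\rangle_P=b\pi_j,\qquad\sum_j\pi_j=L,\qquad\|\Pi f\|_P^2=L/d.\tag{B.8}$$

**Step 1: the first forest breaks the ties.** Let $c_j=\langle\hat F^{(0)},x_j\rangle_P$. We show that for every small $\nu>0$,
$$\mathbb P\Big(\min_{j\ne l}|c_j-c_l|\ge n^{-\nu}\sqrt{k/n}\Big)\to1.\tag{B.9}$$

On one subsample, let $\mathbf e=k^{-1/2}(X_{i1})_{i\le k}$ and $\xi=\langle\mathbf e,\boldsymbol\epsilon\rangle$. Write $\mathbf y=\mathbf y'+\xi\mathbf e$. Then $\xi$ is standard normal and independent of $\mathbf y'$ and the covariates. Draw an independent test point from $P$, and let $D$ indicate that its path uses feature 1.

Let $a_{A,j}$ be the split vector of Appendix A for feature $j$ at node $A$, taken positive where $x_j=1$. Off a negligible event all the scores $\langle a_{A,j},\mathbf y\rangle$ are positive, so CART takes the largest of them. Define a modified tree that scores feature 1 using $\mathbf y$ and every other feature using $\mathbf y'$. Let $D'$ be its indicator. Increasing $\xi$ raises only the scores of feature 1. Hence $D'=\mathbb 1\{\xi>\xi_*\}$ almost surely, for some $\xi_*$ independent of $\xi$.

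For $j\ne1$, Hoeffding's inequality gives $\xi\langle a_{A,j},\mathbf e\rangle\prec k^{-1/2}$. So, off a negligible event, $D=D'$ unless some winning margin along the original path is below $k^{-1/4}$.

To bound the probability of a small margin, condition on the covariates and the test point. For a path $\tau$ with nodes $A_\ell$ and features $j_\ell$, put $v_\tau=\sum_\ell a_{A_\ell,j_\ell}$. Its $L$ terms are orthonormal, so adding $v_\tau$ raises each winning score by one. Consider a competitor $j$ at level $\ell$. Off a negligible set of covariates, the inner product $\langle a_{A_\ell,j},a_{A_{\ell'},j_{\ell'}}\rangle$ is

- zero if $\ell'<\ell$;
- at most $k^{-c/3}$ in absolute value if $\ell'\ge\ell$ and $j_{\ell'}\ne j$;
- at most $2^{-1/2}+o(1)$ if $j_{\ell'}=j$, which happens for at most one $\ell'>\ell$.

Adding $v_\tau$ thus raises every margin by at least $1/4$. Apply Lemma 1 to the at most $d^L$ paths, with shifts $4k^{-1/4}v_\tau$. This gives $\mathbb P(D\ne D')\prec k^{-1/4}$.

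By symmetry $\mathbb ED\le L/d\le1/3$, so $\mathbb P(\xi_*<0)\le2/3+o(1)$. Also, $\xi_*$ is at most the value of $\xi$ at which feature 1 wins at the root. Each root score is $b\sqrt k+O_\prec(k^{-1/2})$ plus a sub-Gaussian variable with bounded parameter, and $\langle a_{\mathrm{root},1},\mathbf e\rangle\to1$. So $\xi_*\le C_1\sqrt{\log d}$ with probability at least $0.9$. It follows that $\xi_*\in[0,C_1\sqrt{\log d}]$ with probability at least $1/5$ for large $n$. Therefore
$$\mathbb E[\pi_1\xi]=\mathbb E[D\xi]=(2\pi)^{-1/2}\,\mathbb Ee^{-\xi_*^2/2}+O_\prec(k^{-1/4})\ge d^{-C_2}.$$

The difference $c_1-c_2$ is a centred U-statistic with kernel $h=b(\pi_1-\pi_2)+O_\prec(k^{-c/2})$. By (B.8) and symmetry, $\mathbb E[\pi_2\xi]=-\mathbb E[\pi_1\xi]/(d-1)$ up to a negligible error. So $\mathbb E[h\xi]\ge n^{-o(1)}$. Since $\xi$ has unit variance and is a sum of functions of single datapoints, the influence function of $h$ satisfies
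$$\operatorname{var}\phi\ge k\,(\mathbb E[h\xi])^2\ge kn^{-o(1)}.$$
Also $\phi\prec k$, so the Berry–Esseen error for its sample mean is $O_\prec(\sqrt{k/n})$. The remainder in Lemma 2 is $O_\prec(k/n)$. Hence
$$\mathbb P\big(|c_1-c_2|<n^{-\nu}\sqrt{k/n}\big)\le n^{-\nu/2}$$
for small $\nu$ and large $n$. A union bound over pairs proves (B.9).

**Step 2: the second-stage trees share a root split.** Put $g=f-\hat F^{(0)}$. By Lemma 2, (B.8) and convexity of the norm, off a negligible event,
$$\langle g,x_j\rangle_P=b-c_j=b\,(1-L/d+o(1)),\qquad\|g\|_P\le\sqrt{1-L/d}+o(1).\tag{B.10}$$

Let $\chi$ be the indicator of a half-cube $\{x_j=\pm1\}$. We claim that
$$\frac1n\sum_{i=1}^n\hat F^{(0)}(X_i)\chi(X_i)-\langle\hat F^{(0)},\chi\rangle_P\prec n^{-1/2}+k/n.\tag{B.11}$$
Leaving point $i$ out of the $i$th summand costs $O_\prec(k/n)$. The expression then becomes the U-statistic of order $k+1$ obtained by symmetrising
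$$T(X_{k+1};Z_{[k]})\chi(X_{k+1})-\langle T(\cdot\,;Z_{[k]}),\chi\rangle_P.$$
Its influence function is $G_1(X)\chi(X)-\langle G_1,\chi\rangle_P\prec1$. Lemma 2 now gives (B.11).

Combine (B.11) with Hoeffding's inequality for sampling without replacement. The second-stage root score of feature $j$, divided by $\sqrt k$, is
$$b-c_j+O_\prec(k^{-1/2}+k/n).$$
Since $1/2<\gamma<1$, this error is polynomially smaller than the gaps in (B.9) when $\nu$ is small. So, with probability tending to one, all but a fraction $n^{-1}$ of the second-stage trees split the root on $j_*=\arg\min_jc_j$.

**Step 3: the variance.** We have $\max_x|\hat F^{(0)}(x)-G_1(x)|\prec\sqrt{k/n}$. Apply the subcube estimates to the deterministic signal $f-G_1$. Each second-stage tree then equals $\Pi g+O_\prec(k^{-c/2}+\sqrt{k/n})$, where $\Pi$ is now its own projection.

Put $c_j'=\langle\hat F^{(1)},x_j\rangle_P$. A tree whose root split is $j_*$ has $\Pi x_{j_*}=x_{j_*}$. By (B.10), with probability tending to one,
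$$c'_{j_*}\ge\big(\tfrac23-o(1)\big)b.$$
On the other hand, off a negligible event, (B.8) and (B.10) show that any such projection satisfies
$$\frac1d\sum_j\langle\Pi g,x_j\rangle_P=b\,\langle g,\Pi f\rangle_P\le b\Big(\sqrt{\tfrac Ld\big(1-\tfrac Ld\big)}+o(1)\Big)\le\Big(\tfrac{\sqrt2}3+o(1)\Big)b.$$
The $c_j'$ have a common mean by symmetry, and this mean therefore obeys the last bound. Bessel's inequality gives
$$\int\operatorname{var}\hat F^{(1)}(x)\,dP(x)\ge\mathbb E\sum_j(c_j'-\mathbb Ec_j')^2\ge\frac{(2-\sqrt2)^2/9-o(1)}d.$$
The constant $(2-\sqrt2)^2/9$ exceeds $1/30$, and the integrated variance of $\hat F^{(0)}$ is $o(1/d)$. The triangle inequality completes the proof. ∎
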